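# The Exact Worst Case of Time Domain Ensemble Learning for Perceptrons with Universal Kernels

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Time domain ensemble learning combines copies of one online student taken at different times. We study the majority vote of $K$ copies, taken at uniformly random times, of a kernel perceptron that starts from zero and makes one pass over i.i.d. examples. The case $K=\infty$ is the voted perceptron. For every bounded universal kernel and every distribution with Bayes error $R$, the generalization error is asymptotically at most $R+\gamma_KR(1-2R)$. The explicit constants $\gamma_1=1,\ \gamma_3=9/8,\dots$ increase to $\gamma_\infty=2$.

Our main result is that this bound is sharp for every odd $K$ and for $K=\infty$. For specially constructed distributions and continuous universal kernels on the real line, the error comes arbitrarily close to the bound along an unbounded sequence of times. Thus a universal kernel does not make the voted perceptron consistent. The vote can be worse than a single copy, and its error can be nearly three times the Bayes error.

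*Keywords*: ensemble learning, online learning, voted perceptron, generalization error, consistency

## 2. Introduction

In online learning a student is corrected after each example. When the teacher is noisy and the learning rate is constant, the corrections never stop. Miyoshi, Uezu and Okada [1] proposed to exploit this motion by combining copies of the student from different times, which they called brothers. For a linear student with Gaussian inputs, they showed that infinitely many brothers recover the teacher exactly. They expected an improvement in general for a student that keeps moving, and a nonlinear example followed in [2].

For the perceptron rule, the majority of all brothers is the voted perceptron of Freund and Schapire [3]. Their bounds involve margins and do not identify the limiting error under noise. Gelfand et al. [4] connected the perceptron with herding, in which time-averaged outputs reproduce moments of the data. With a universal kernel these moments determine the teacher, so one expects the ensemble to reach the Bayes error. Babichev and Bach [5] argued in this way for exponential-family models, assuming a stationary distribution and an ergodic theorem for the student.

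In this paper we show that this expectation is false for the perceptron, and we determine how far it can fail. Let $R$ be the Bayes error. With a bounded universal kernel, one brother has asymptotic error at most $2R-2R^2$, the bound of Cover and Hart for the nearest neighbour rule [6]. For the vote of all brothers, the worst upper limit of the error over kernels and distributions is $3R-4R^2$. The worst case increases with the number of brothers.

The upper bound combines moment matching with the usual comparison of a vote and a random voter [3, 4]. The new part is the lower bound. We construct one fixed kernel and one fixed distribution for which the student keeps generating finer patterns that are absent from the teacher. The kernel is artificial, and we make no claim of failure for standard kernels such as the Gaussian kernel.

The construction borrows three classical ideas: graphs of polynomials as sets with small intersections [7], the simulation of directed circuits by symmetric threshold networks (see [8]), and the analogy between convex problems and diode networks [9].

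## 3. Model

The examples $(x^m,y^m)$, $m\ge0$, are i.i.d., with input law $\mu$ and labels $\pm1$. The teacher $B(x)\in\{\pm1\}$ is the more probable label at $x$. It is flipped with probability $p(x)\le1/2$. The Bayes error is $R=\int p\,d\mu$.

Let $Q$ be a bounded measurable positive semidefinite kernel with separable Hilbert space. It is *universal* if $\iint Q\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$. By the Hahn–Banach theorem its Hilbert space is then dense in $L^1(\mu)$ for every $\mu$.

The student starts from $J^0=0$, outputs $s^m(x)=\operatorname{sgn}J^m(x)$ with $\operatorname{sgn}0=-1$, and learns by
$$J^{m+1}=J^m+\eta f^mQ(x^m,\cdot),\qquad f^m=\tfrac12\big(y^m-s^m(x^m)\big).\tag{1}$$
The outputs do not depend on the learning rate $\eta>0$, so we put $\eta=1$. Define
$$a^m(x)=\mathbf 1\{s^m(x)\ne B(x)\},\qquad \bar a_M=\frac1M\sum_{m<M}a^m .$$
Given the past and $x^m=x$, the mean of $f^m$ is
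$$B(x)\big(a^m(x)-p(x)\big).\tag{2}$$

For odd $K$, the ensemble at time $M$ is the majority of $s^{m_1},\dots,s^{m_K}$, where the $m_i$ are independent and uniform on $\{0,\dots,M-1\}$. For $K=\infty$ it is the majority of all $M$ brothers. Its generalization error $\epsilon_K(M)$ is the probability of misclassifying a new example, averaged over the $m_i$ and conditional on the training examples.

## 4. Theory

### 4.1 Generalization error

Let $\varphi_K(a)=\Pr\{\mathrm{Bin}(K,a)>K/2\}$. Let $\varphi_\infty(a)$ be $0$, $1/2$ or $1$ for $a<1/2$, $a=1/2$ or $a>1/2$, so that a tied vote is decided by a coin. Then
$$\epsilon_K(M)=R+\int(1-2p)\,\varphi_K(\bar a_M)\,d\mu .\tag{3}$$
Put $\gamma_K=\sup_{0<a\le1}\varphi_K(a)/a$.

**Proposition 1.** For every bounded universal kernel and every distribution, almost surely,
$$\lim_M\epsilon_1(M)=\int2p(1-p)\,d\mu,\qquad \limsup_M\epsilon_K(M)\le R+\gamma_KR(1-2R).$$

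*Proof.* Since $f^mJ^m(x^m)\le0$, we have $\|J^M\|^2\le M\sup_xQ(x,x)$. For $g$ in the Hilbert space, this gives $\sum_{m<M}f^mg(x^m)=O(\sqrt M)$. By (2) and the strong law for bounded martingale differences,
$$\int B\,(\bar a_M-p)\,g\,d\mu\to0\quad\text{almost surely}.\tag{4}$$
By density, (4) holds for each $g\in L^1(\mu)$. Take $g=B(1-2p)$. The claims follow from (3), from $\varphi_K(a)\le\gamma_Ka$, and from concavity of $p(1-2p)$. ∎

Equation (4) is only weak convergence. The rest of this section proves that $\bar a_M$ can keep oscillating around $p$.

**Proposition 2.** Let $0<r<1/2$ and $r<\theta<1$. For every $0<\delta<1/10$ there are a bounded continuous universal kernel on $\mathbb R$ and a distribution with $B\equiv1$ that have the following properties. There is a set $A$ with $\mu(A)=1-\delta$ on which $p=r$. There are subsets $A_h\subset A$ with $\mu(A_h)=\theta\mu(A)$, and times $M_h\to\infty$, such that for all $h\ge2$,
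$$E\int_{A_h}\big(r/\theta-\bar a_{M_h}\big)_+\,d\mu\le c\,\delta.\tag{5}$$
The constant $c$ depends only on $r$ and $\theta$.

The inputs form two groups, a *controller* and a *network*. The controller turns label noise into a hierarchy of signals, in which each fast signal encodes a slower one. The network contains almost noiseless points. These can receive positive updates quickly but negative updates only slowly, so they act as diodes. They decode the hierarchy with a summable loss. At time $M_h$, the first signal that has not yet moved forces a persistent bias on $A_h$.

From now on $B\equiv1$, so $a^m(x)=\mathbf 1\{J^m(x)\le0\}$. For an atom $x$, its *count* $n_x^m$ is the sum of the $f^i$ with $i<m$ and $x^i=x$. For a time $M$ we write
$$\langle X\rangle=\frac1M\sum_{m<M}E\,X^m .$$

### 4.2 The network

Let $q_1$ be a power of two, large in terms of $r$ and $\delta$, and let $q_{k+1}=q_k^2$. Let $D_k$ be the set of polynomials of degree at most four over $\mathbb F_{q_k}$. Let $P_k$ be a separate copy of those with zero constant term, and define $\pi:D_k\to P_k$ by $\pi(d)=d-d(0)$.

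Since $|P_k|=q_{k+1}^2$, we identify $P_k$ with the plane over $\mathbb F_{q_{k+1}}$ by any bijection. A polynomial $d$ over that field then has a graph $C(d)\subset P_k$. Let $d^*_{k+1}$ be the polynomial $t^5$. Distinct members of $D_{k+1}\cup\{d^*_{k+1}\}$ have graphs that share at most five points.

Given such a member $d_{k+1}$ and a pair $\sigma_k=(t,b)\in\mathbb F_{q_{k+1}}\times\mathbb F_{q_k}$, define $d_k\in D_k$ by
$$\pi(d_k)=(t,d_{k+1}(t)),\qquad d_k(0)=b.\tag{6}$$
For fixed $d_{k+1}$, this has two consequences:

- **(U1)** If $\sigma_k$ is uniform, then $\pi(d_k)$ is uniform on $C(d_{k+1})$.
- **(U2)** If $\sigma_k$ and $\sigma_{k-1}$ are independent and uniform, then $d_{k-1}$ is uniform on $D_{k-1}$.

The network consists of $A=\{0,1\}^{\mathbb N}$ and the points of all $D_k$ and $P_k$. On $A$, put $p=r$ and $\mu=(1-\delta)\mu_A$, where the bits $x_1,x_2,\dots$ are independent with mean $\theta$ under $\mu_A$. Put $p=1/|D_k|$ on $D_k$ and $p=1/2$ on $P_k$. Give these points fixed positive masses with sum $\delta/2$.

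For finite $S\subset\mathbb N$ define
$$\chi_S(x)=\prod_{k\in S}(x_k-\theta),\qquad \psi_k(x)=\frac{x_k-\theta}{r(1-\theta)}.$$
Take orthonormal vectors $e_d,e_u,e_S$ indexed by the points of the $D_k$, the points of the $P_k$, and the sets $S$. Let $\bar e(d)$ be the average of $e_u$ over $u\in C(d)$. Define features by
$$\begin{aligned}
\mu(d)\Phi(d)&=\kappa_ke_{\pi(d)}-\kappa_{k-1}\bar e(d)+\kappa_{k+1}e_d &&(d\in D_k),\\
\mu(u)\Phi(u)&=\kappa_ke_u/|D_k| &&(u\in P_k),\\
\mu(A)\Phi(x)&=-\sum_k\kappa_k\psi_k(x)\,\bar e(d^*_{k+1})+\sum_S\omega_S\chi_S(x)e_S &&(x\in A).
\end{aligned}\tag{7}$$
The term with $\kappa_0$ is omitted. We put $\omega_\emptyset=\kappa_1$, $\omega_{\{k\}}=\omega_k$, and $\omega_S=\kappa_{\max S}$ for $|S|\ge2$.

The positive numbers $\kappa_k,\omega_k$ are chosen in Section 4.4. Each multiplies a fixed finite-dimensional map that takes finitely many values. We take them small enough that the series converge uniformly and $\|\Phi\|^2\le\delta$. The symbol $C_k$ denotes constants that depend only on $k,r,\theta,\delta,q_1$ and the network masses.

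### 4.3 The controller

For each $k$, fix a finite circuit of two-input NAND gates, called *stage $k$*, that computes (6). Its outputs are the bits $\mathbf 1\{d=d_k\}$, $d\in D_k$, produced by distinct gates. Its inputs are the outputs of stage $k+1$ and the binary digits of $\sigma_k$. A pattern from stage $k+1$ that does not contain exactly one $1$ is read as $d^*_{k+1}$. Each digit of $\sigma_k$ is supplied by a *majority gate*, which also belongs to stage $k$.

We realize this circuit by disjoint finite sets of points, called bundles:

- A gate $G$ is a bundle of $N_G$ points with $p=\varepsilon_G$.
- Each majority gate has its own *coin bundle*, with $p=1/2$.
- Each gate and each coin bundle has its own *constant bundle*. Each point of a constant bundle has its own *partner* point, with the same $p$.

These auxiliary points belong to the stage of their gate.

Put $Q(x,x)=1$ on the controller, so that $J^m(x)=n_x^m+\xi_x^m$, where $\xi_x$ is the field from the other points. Let $z_G$ be the mean count of a bundle $G$. We say that $G$ *reads* $H$ with weight $w$ if $Q(x,x')=w/N_H$ for $x\in G$ and $x'\in H$. This adds $wz_H$ to the field on $G$, and the *back field* $w(N_G/N_H)z_G$ to the field on $H$. Repeated readings add.

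List the gates so that each comes after all gates that read it, and choose their parameters in this order. Take $\varepsilon=\varepsilon_G$ below a small absolute constant, below $\delta/(5|D_1|)$, and below $\varepsilon_{G'}^3$ for each reader $G'$. Let $b_G$ be one plus the sum of $|w|N_{G'}$ over these readers.

**NAND gates.** The gate reads its inputs with weight $\alpha=\varepsilon^3$ each, and its constant bundle with weight $-3\alpha/2$. Take $N_G\ge b_G\varepsilon^{-6}$. The constant bundle has $p=\varepsilon^3$.

**Majority gates.** Give the coin bundle an odd size $N$ with $\sqrt N\ge200\,b_G\varepsilon^{-6}$. Choose $N_G$ and $\alpha\le\varepsilon^7/\sqrt N$ with $\alpha N_G=b_G\varepsilon^{-6}\sqrt N$. The gate reads the coins with weight $-\alpha$ and its constant bundle with weight $\alpha/2$. The coins read their constant bundle with weight $-1/100$. Both constant bundles have $p=\varepsilon^6/\sqrt N$.

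**Constant bundles.** Put $Q=-p^3$ between each point and its partner. Make the bundle so large that the coefficient of its back field has modulus at most $p^4$.

All other entries within the controller vanish. These choices give
$$\sum_{x'\ne x,\ x'\text{ in the controller}}|Q(x,x')|\le p(x)/16.\tag{8}$$

On the network put $Q(x,x')=\lambda\,\Phi(x)\cdot\Phi(x')$. The two groups are joined only at stage 1. If $G$ is the output gate for $d\in D_1$, write $z_d=z_G$ and put
$$Q(x,d)=-\frac{\lambda}{N_G\,\mu(d)}\qquad(x\in G).\tag{9}$$

### 4.4 Time scales and universality

Each coin of stage $k$ has mass $\beta'_k$, and each other point of that stage has mass $\beta_k$. Let $\rho_k$ be the total mass of the coins of stages at least $k$. Keep the total controller mass below $\delta/2$. Put the remaining mass on one extra controller point, with $p=1/2$, that is coupled to nothing.

For $k=1,2,\dots$ we choose, in this order,
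$$\beta_k,\quad\beta'_k,\quad L_k,\quad\kappa_k,\quad t_k,\quad\omega_k,\tag{10}$$
and we set $M_k=\lceil t_k/\delta\rceil$. We choose $\lambda$ immediately after $\kappa_2$. The integers $L_k,t_k$ are large, and the other parameters are small.

Each requirement below bounds a parameter in terms of earlier ones, or asks that a sum over later parameters be small. We meet the second kind by geometric decay. Each parameter is thus subject to finitely many requirements, and all can be met.

We check that $Q$ is universal. Let a signed measure $\nu$ have parts $\nu_c$ on the controller and $\nu_n$ on the network, and put $F=\int\Phi\,d\nu_n$. By (8), the controller contributes at least $\frac12\|\nu_c\|_{\ell^2}^2$ to $\iint Q\,d\nu\,d\nu$. For $d\in D_1$ we have $F\cdot e_d=\kappa_2\nu(d)/\mu(d)$. The cross terms (9) therefore have total modulus at most $\frac\lambda2\|F\|^2+2\lambda\kappa_2^{-2}\|\nu_c\|_{\ell^2}^2$. Taking $\lambda\le\kappa_2^2/8$ gives
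$$\iint Q\,d\nu\,d\nu\ge\tfrac14\|\nu_c\|_{\ell^2}^2+\tfrac\lambda2\|F\|^2 .$$
If $F=0$, the coordinates $e_d$ show that $\nu$ vanishes on each $D_k$. The coordinates $e_S$ show that it vanishes on $A$. The coordinates $e_u$ then show that it vanishes on each $P_k$. So $Q$ is positive semidefinite and universal.

Identify $A$ with the Cantor set and the other points with $2,3,\dots$. This gives a closed set $X\subset\mathbb R$ on which $Q$ is bounded and continuous. Extend its feature map linearly across the gaps of $X$, and constantly to the left of $X$. Append a Gaussian feature map multiplied by $\min(1,\operatorname{dist}(x,X))$. A measure annihilated by the appended features is supported on $X$. We obtain a bounded continuous universal kernel on $\mathbb R$ that agrees with $Q$ on $X$.

### 4.5 Bounds on the counts and weights

**Lemma 1.** Let $x$ be a controller point with mass $\beta$, count $n$, field $\xi$ and $p(x)=\varepsilon$. Let $g^m\in\{-1,0,1\}$ be determined by the first $m$ examples. Suppose that $g$ moves by at most one per step, and only when the input falls in a set of mass $\rho\le\varepsilon\beta/2$ not containing $x$. Then
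$$\langle(n-g)_+\rangle\le\frac2\varepsilon\Big[\big\langle(1-\xi-g)\mathbf 1\{\xi+g\le0\}\big\rangle+\frac\rho\beta\Big]\quad\text{if }g^0\ge0,\tag{11}$$
$$\langle(g-n)_+\rangle\le4\Big[\big\langle\varepsilon\mathbf 1\{\xi+g>0\}+(\xi+g)\mathbf 1\{\xi+g>1\}\big\rangle+\frac\rho\beta+\frac{(g^0)_+}{\beta M}\Big].\tag{12}$$

*Proof.* Let $Z$ be the quantity averaged on the left, and consider $Z(Z+1)/2$. Changes of $g$ contribute at most $\rho(Z+1)$ to its mean increment. Now suppose that $x$ is drawn.

For (11), nothing changes if $n<g$. Otherwise the mean increment is $-\varepsilon Z$ when $n+\xi>0$, and $(1-\varepsilon)(Z+1)$ when $n+\xi\le0$. In the latter case $Z\le-\xi-g$. So the mean increment is at most
$$-\varepsilon Z+(1-\xi-g)\mathbf 1\{\xi+g\le0\}.$$

For (12), nothing changes if $n>g$. Otherwise the mean increment is $-(1-\varepsilon)Z$ when $n+\xi\le0$, and $\varepsilon(Z+1)$ when $n+\xi>0$. In the latter case the integer $Z$ is less than $\xi+g$. So the mean increment is at most
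$$-(1-\varepsilon)Z+\varepsilon\mathbf 1\{\xi+g>0\}+(\xi+g)\mathbf 1\{\xi+g>1\}.$$

Multiply these bounds by $\beta$, add $\rho(Z+1)$, and sum over $m<M$. ∎

Taking $g\equiv1$ in (11) and $g\equiv-1$ in (12) gives
$$\langle(|n|-1)_+\rangle\le(4/\varepsilon)\langle|\xi|\rangle.\tag{13}$$

Let $W^m$ be the sum of $f^i\Phi(x^i)$ over the network examples with $i<m$. Its conditional mean increment is $V^m=\int(a^m-p)\Phi\,d\mu$, with the integral over the network. On the network,
$$J^m(x)/\lambda=W^m\cdot\Phi(x)-\mathbf 1\{x\in D_1\}\,z^m_x/\mu(x).\tag{14}$$
Let $E_k=\{e_u:u\in P_k\}\cup\{e_d:d\in D_{k-1}\}$, with $D_0=\emptyset$.

**Lemma 2.** For every $M$, each controller point has $\langle|n_x|\rangle\le2$. The field from the network on an output gate $G$ of stage 1 has average modulus at most $3\varepsilon_G^6$. Moreover,
$$\langle V\cdot W\rangle\ge-\delta,\qquad E\|W^M\|^2\le C_1M,\qquad\langle|\kappa_kW\cdot e|\rangle\le C_k\quad(e\in E_k).$$

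*Proof.* Let $\Lambda=\sup_x\langle|n_x|\rangle$ over the controller. It is at most $M$. Integrating over the network, put
$$\ell=-\int(a-p)\frac J\lambda\,d\mu\ \ge\ \int p\,\frac{|J|}\lambda\,d\mu .$$
By (14), $V\cdot W=-\ell+\sum_{d\in D_1}(a(d)-p(d))z_d$. Expanding the squared norm gives
$$0\le E\|W^M\|^2\le M\big(2\langle V\cdot W\rangle+\delta\big).$$
Hence $\langle V\cdot W\rangle\ge-\delta$ and
$$\langle\ell\rangle+\frac{E\|W^M\|^2}{2M}\le\delta+|D_1|\Lambda .$$

The contribution of $u\in P_k$ to $\ell$ gives $\langle|\kappa_kW\cdot e_u|\rangle\le2|D_k|\langle\ell\rangle$. The contribution of $d\in D_{k-1}$, together with (7) and (14), then bounds $\langle|\kappa_kW\cdot e_d|\rangle$. Thus $\langle|\kappa_kW\cdot e|\rangle\le C_k(1+\Lambda)$ for $e\in E_k$.

For $d\in D_1$ we have $n_d/\mu(d)=W\cdot e_d/\kappa_2$. So the field (9) on an output gate has average modulus at most $\lambda\kappa_2^{-2}C_2(1+\Lambda)$. Choose $\lambda$ to make this at most $\varepsilon_G^6(1+\Lambda)$. Then (8) and (13) give
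$$\Lambda\le1+\Lambda/4+4(1+\Lambda)\sup_G\varepsilon_G^5 .$$
Therefore $\Lambda\le2$, and all the claims follow. ∎

### 4.6 Behavior of the controller

Fix $h\ge2$ and $t_h\le M\le M_h$. We assign a target $g^m\in\{0,1\}$ to each point of stages $1,\dots,h$:

- Constants and partners have target $1$.
- A coin has target $1$ if its most recent label was $+1$. Otherwise, and before it is first drawn, its target is $0$.
- A majority gate has the majority of its coins' targets.
- A NAND gate has its logical value, computed with all outputs of stage $h+1$ set to $0$.

These targets define $\sigma_k^m$ and $d_k^m$ for $k\le h$, with $d_{h+1}=d^*_{h+1}$.

**Lemma 3.** $\sum_{d\in D_1}\big\langle|z_d-\mathbf 1\{d=d_1\}|\big\rangle\le\delta$.

*Proof.* Call $\langle|n-g|\rangle$ the error of a point. The constants in $O(\cdot)$ in this proof are absolute. We use Lemma 2 to bound all back fields.

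*Constants.* Write $\varepsilon=p(x)$, and take $t_h$ so large that $1/(\beta M)\le\varepsilon$. Both $x$ and its partner $x'$ have $\langle|\xi|\rangle=O(\varepsilon^3)$.

By (12) with $g\equiv0$, we have $\langle(-n_x)_+\rangle=O(\varepsilon)$. The partner's field is positive only if $n_x<0$. So (12) with $g\equiv1$ gives $\langle(1-n_{x'})_+\rangle=O(\varepsilon)$.

The field on $x$ is positive only if $n_{x'}\le0$ or the back field exceeds $\varepsilon^3$. Both events have average probability $O(\varepsilon)$. By (11) and (12), the error of $x$ is $O(\varepsilon)$.

*Coins.* Let $G$ be the majority gate, with parameters $\varepsilon$ and $N$. The field on a coin is $\xi=-z_c/100-bz_G$, where $z_c$ is the mean count of its constant bundle and $0<b\le1/200$. Therefore
$$\zeta:=(1+|\xi|)\mathbf 1\{\xi\notin(-1,0]\}=O\big(|z_c-1|+(|z_G|-1)_+\big).$$
The bound for constants, and (13) applied to $G$, give $\langle\zeta\rangle=O(\varepsilon^6/\sqrt N)$.

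Let $\Delta$ be the distance of the coin's count from $\{0,1\}$. By (11) with $g\equiv1$ and (12) with $g\equiv0$, we have $\langle\Delta\rangle=O(\langle\zeta\rangle)$.

If the coin is drawn while $\Delta=\zeta=0$, its new count equals its new target. In all cases the new value of $|n-g|$ is at most $3\Delta+2\zeta$. This value starts at zero and changes only when the coin is drawn. Summing its mean increments gives
$$\langle|n-g|\rangle\le\langle3\Delta+2\zeta\rangle=O(\varepsilon^6/\sqrt N).$$

*Gates.* Consider a gate of stage $k\le h$, with $\varepsilon=\varepsilon_G$. Its target changes only when a coin of stage at least $k$ is drawn. Require $\rho_k/\beta_k\le\varepsilon^3$ and $1/(\beta_kt_h)\le\varepsilon^3$. Call its field *wrong* if $g\ne\mathbf 1\{\xi\le0\}$. Since $\langle|\xi|\rangle=O(\varepsilon^3)$, Lemma 1 bounds the error by
$$4\varepsilon+\frac4\varepsilon\big(\langle\mathbf 1\{\text{wrong}\}\rangle+O(\varepsilon^3)\big).$$
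We show that $\langle\mathbf 1\{\text{wrong}\}\rangle=O(\varepsilon^3)$, which makes the error at most $5\varepsilon$.

For a majority gate, let $\bar g$ be the mean of the coin targets. Then $\xi/\alpha$ differs from $1/2-\bar g$ by a term of average modulus $O(\varepsilon^6/\sqrt N)$. Once all the coins have been drawn, their targets are independent fair bits. The event $|\bar g-1/2|\le\varepsilon^3/\sqrt N$ then has probability $O(\varepsilon^3)$. For large $t_h$, the expected fraction of earlier times is at most $\varepsilon^3$. Markov's inequality gives the claim.

For NAND gates we use induction down the circuit. The outputs $H$ of stage $h+1$ have $\langle|n|\rangle\le\beta_{h+1}M_h$, which we require to be at most $\varepsilon_H$. If the inputs of $G$ have targets $g_1,g_2$, then $\xi/\alpha$ differs from $g_1+g_2-3/2$ by a term of average modulus $O(\varepsilon^3)$. This includes the field from the network. A wrong field requires that term to have modulus at least $1/2$, which proves the claim.

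Finally, $5\varepsilon_G\le\delta/|D_1|$ for each output gate of stage 1. ∎

### 4.7 Behavior of the network

We keep $h\ge2$ and $t_h\le M\le M_h$. We first show that the student nearly always outputs $-1$ at the point of $D_1$ selected by the controller.

**Lemma 4.** $\langle1-a(d_1)\rangle\le4\delta$.

*Proof.* Define a time-dependent function $a^*$ from the network to $[0,1]$ by
$$a^*=\begin{cases}\mathbf 1\{d=d_k\}&\text{on }D_k,\ k\le h,\\ 0&\text{on }D_{h+1},\\ (r/\theta)\,x_h&\text{on }A,\\ p&\text{elsewhere.}\end{cases}$$
Put $V^*=\int(a^*-p)\Phi\,d\mu$. Since $(a-a^*)J\le0$ pointwise, (14) gives
$$\sum_{d\in D_1}\big(a(d)-a^*(d)\big)z_d\ge V\cdot W-V^*\cdot W.\tag{15}$$
We claim that $\langle V^*\cdot W\rangle\le2\delta$.

Note that $\int(a^*-r)\psi_k\,d\mu_A=\mathbf 1\{k=h\}$. For $k\le h$ and $e\in E_k$, (7) gives $V^*\cdot e=\kappa_kR_e$, where
$$R_{e_u}=\mathbf 1\{\pi(d_k)=u\}-\frac{\mathbf 1\{u\in C(d_{k+1})\}}{q_{k+1}},\qquad R_{e_d}=\mathbf 1\{d=d_{k-1}\}-\frac1{|D_{k-1}|}.$$
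In the first formula, the terms containing $p$ from $D_k$ and $D_{k+1}$ are $-q_k^{-4}$ and $q_{k+1}^{-2}$, and they cancel. For $k=h$, the second indicator is supplied by $A$.

Let $\tau_k$ be the probability that some coin of a stage at most $k$ is not drawn during $L_k$ steps. If all these coins are drawn, then $\sigma_k$ and $\sigma_{k-1}$ are fresh, uniform and independent of $d_{k+1}$. By (U1) and (U2), the conditional mean of $R_e^m$ given the first $m-L_k$ examples has modulus at most $\tau_k$.

During $L_k$ steps, $\kappa_kW\cdot e$ changes by at most $C_k\kappa_k^2L_k$. Compare $W^m$ with $W^{m-L_k}$, or with $W^0=0$ when $m<L_k$. Lemma 2 gives
$$\sum_{e\in E_k}\big|\langle R_e\,\kappa_kW\cdot e\rangle\big|\le C_k(\tau_k+\kappa_k^2L_k).$$
Choose $L_k$, and then $\kappa_k$, to make this at most $\delta2^{-k}$.

The remaining nonzero coordinates of $V^*$ are $e_{\{h\}}$, the $e_u$ with $u\in P_{h+1}$, and the $e_d$ with $d\in D_h\cup D_{h+1}$. They contribute at most $C_hM_h(\omega_h^2+\kappa_{h+1}^2+\kappa_{h+2}^2)$. These parameters are chosen after $M_h$, so we can make this at most $\delta$. This proves the claim.

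By Lemma 2, the left side of (15) has average at least $-3\delta$. By Lemma 3, that average is within $\delta$ of $\langle a(d_1)-1\rangle$. ∎

Next we show that this effect passes through all the levels and reaches $A$. Put
$$I_k^m=\int(a^m-r)\psi_k\,d\mu_A,\qquad \bar I(M)=\frac1M\sum_{m<M}I_h^m .$$
We always have $|I_k^m|\le2/r$.

**Lemma 5.** $E\,(1-\bar I(M))_+\le6\delta$.

*Proof.* Let $c_k=\sum_{j>k}5/q_j$, and define the time-dependent test vector
$$U=\frac{c_1}{\kappa_2}\sum_{d\in D_1}e_d+\sum_{k\le h}\frac1{\kappa_k}\sum_{u\in P_k}\big(\mathbf 1\{u\in C(d_{k+1})\}-c_k\big)e_u .$$
We bound from below the contribution of each part of the network to $V\cdot U$.

- For $d\in D_1$, we have $\mu(d)\Phi(d)\cdot U=\mathbf 1\{\pi(d)\in C(d_2)\}$. So $D_1$ contributes at least $a(d_1)-1/q_2$.

- For $d\in D_k$ with $2\le k\le h$,
$$\mu(d)\Phi(d)\cdot U=\mathbf 1\{\pi(d)\in C(d_{k+1})\}-\frac{|C(d)\cap C(d_k)|}{q_k}+\frac5{q_k}.$$
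This is nonnegative, by (6) if $d=d_k$ and by the intersection bound otherwise. Its mean over $d$ is at most $6/q_k$. Since $a(d)-p(d)\ge-1/|D_k|$, the contribution is at least $-6/q_k$.

- For $d\in D_{h+1}$, the same product lies in $[0,c_h]$, so the contribution is at least $-c_h$. Higher levels contribute nothing.

- Each $P_k$ with $k\le h$ contributes at least $-1/q_k$.

- The set $A$ contributes
$$-\sum_{k\le h}I_k\Big(\frac{|C(d^*_{k+1})\cap C(d_{k+1})|}{q_{k+1}}-c_k\Big)\ \ge\ -I_h-\frac2r\sum_kc_k .$$

The losses sum to $O(1/(rq_1))$, uniformly in $h$. Our choice of $q_1$ therefore gives, at every time,
$$1-I_h\le 1-a(d_1)+V\cdot U+\delta.\tag{16}$$

It remains to prove
$$E\Big|\frac1M\sum_{m<M}V^m\cdot U^m\Big|\le\delta.\tag{17}$$
The norm of $U$ has a bound that is fixed before $t_h$. Up to a martingale of mean modulus $O(\sqrt M\sup\|U\|)$, the sum in (17) equals
$$\sum_{m<M}U^m\cdot(W^{m+1}-W^m)=U^M\cdot W^M-\sum_{m<M}(U^{m+1}-U^m)\cdot W^{m+1}.$$
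By Lemma 2, the boundary term and the martingale have total mean modulus at most $\delta M/2$ when $t_h$ is large.

The part of $U$ indexed by $P_k$ changes only when a coin of a stage greater than $k$ is drawn. This has conditional probability at most $\rho_{k+1}$, and $W$ does not move at such a step. By Lemma 2, the last sum has mean modulus at most $M\sum_kC_k\rho_{k+1}\kappa_k^{-2}$. We choose the later coin masses so that the $k$th term of this series is at most $\delta2^{-k-1}$. This proves (17).

Now average (16) and use Lemma 4. ∎

### 4.8 The pattern of votes

*Proof of Proposition 2.* Here the constants in $O(\cdot)$ depend only on $r$ and $\theta$. Let $A_h=\{x\in A:x_h=1\}$.

We first show that most brothers depend on $x\in A$ only through $x_1,\dots,x_h$. Put $T^m=W^m\cdot e_{\{h\}}/\omega_h$. Its increments are bounded and have conditional mean $r(1-\theta)I_h^m$. For large $t_h$, Lemma 5 and Markov's inequality give
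$$\Pr\{T^m=0\}=O(\delta)\qquad(t_h\le m\le M_h).$$

For $x\in A$ and $m\le M_h$, split $W^m\cdot\Phi(x)$ into three parts:

1. the coordinates whose weights were chosen before $\omega_h$;
2. the term $\omega_h^2T^m(x_h-\theta)/\mu(A)$;
3. the coordinates whose weights were chosen after $\omega_h$.

The first two parts depend on $x$ only through $x_1,\dots,x_h$. Over all training sequences of length at most $M_h$, they take finitely many values. Choose $\omega_h$ so that the second part is smaller in modulus than every nonzero value of the first. Choose the later weights so that the third part is smaller in modulus than every nonzero sum of the first two. Then $s^m$ on $A$ depends only on $x_1,\dots,x_h$ whenever $T^m\ne0$.

Let $M=M_h$, and let $\tilde a$ be the conditional mean of $\bar a_M$ given $x_1,\dots,x_h$ under $\mu_A$. Since $t_h/M_h\le\delta$, we have shown that
$$E\int|\bar a_M-\tilde a|\,d\mu_A=O(\delta).$$

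Expand $\tilde a-r$ in the orthogonal functions $\chi_S$ with $S\subset\{1,\dots,h\}$. We have
$$\int(\bar a_M-r)\chi_S\,d\mu_A=\frac1{M\omega_S}\sum_{m<M}V^m\cdot e_S .$$
The sum differs from $W^M\cdot e_S$ by a martingale with bounded increments. By Lemma 2, the right side has mean modulus at most $C_1/(\omega_S\sqrt M)$. For $S\ne\{h\}$, the weight $\omega_S$ is chosen before $t_h$. For large $t_h$, therefore,
$$E\int\Big|\tilde a-r-\bar I(M)\,\frac r\theta\,(x_h-\theta)\Big|\,d\mu_A\le\delta .$$

On $A_h$,
$$r+\bar I(M)\,\frac r\theta\,(1-\theta)\ \ge\ \frac r\theta-(1-\bar I(M))_+ .$$
Lemma 5 now gives (5). ∎

## 5. Results and Discussion

**Theorem.** Let $K$ be odd or $K=\infty$.

(a) For every bounded universal kernel and every distribution, almost surely,
$$\limsup_{M\to\infty}\epsilon_K(M)\le R+\gamma_KR(1-2R).$$

(b) For every $0<r<1/2$ and $\varepsilon>0$, there are a bounded continuous universal kernel on $\mathbb R$, a distribution with $|R-r|\le\varepsilon$, and times $M_h\to\infty$, such that for every $h\ge2$,
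$$\Pr\big\{\epsilon_K(M_h)\ge r+\gamma_K\,r(1-2r)-\varepsilon\big\}\ge1-\varepsilon .$$

*Proof.* Part (a) is Proposition 1.

For (b), note that $\varphi_K(a)\le a$ for $a\le1/2$. So we can choose $a_0\in(1/2,1)$ with $\varphi_K(a_0)/a_0\ge\gamma_K-\varepsilon$. Apply Proposition 2 with $\theta=r/a_0$. Then $|R-r|\le\delta$.

By (5), with probability at least $1-c\sqrt\delta$, we have $\bar a_{M_h}\ge a_0-\delta^{1/4}$ on all of $A_h$ except a set of mass at most $\delta^{1/4}$. On this event, (3) gives
$$\epsilon_K(M_h)\ge(1-\delta)r+(1-2r)\big((1-\delta)\theta-\delta^{1/4}\big)\,\varphi_K(a_0-\delta^{1/4}).$$
As $\delta\to0$, the right side tends to $r+r(1-2r)\varphi_K(a_0)/a_0$. Take $\delta$ small. ∎

For $1/2<a<1$, $\varphi_K(a)$ increases strictly with odd $K$ and tends to one. Hence $\gamma_K$ increases strictly to $2$. The special cases are as follows.

| Number of brothers | $\gamma_K$ | Worst upper limit of the error |
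|---|---|---|
| $1$ | $1$ | $2R-2R^2$ |
| $3$ | $9/8$ | $\frac{17}8R-\frac94R^2$ |
| $\infty$ | $2$ | $3R-4R^2$ |

By Proposition 1, one brother has asymptotic error at most $2R-2R^2$ in the examples of part (b) as well. So every odd $K\ge3$, and $K=\infty$, can be strictly worse than $K=1$ on the same problem at arbitrarily late times. For $K=\infty$ and small $R$, the error is nearly $3R$. This happens although the teacher is the constant $+1$.

Discarding a fixed initial fraction of the brothers does not help. Suppose that their times are restricted to $[bM,M)$ with $0<b<1$. Part (a) follows by subtracting two instances of (4). For part (b), take $\delta<b$, and use (17) and the bound on $\|W\|$ at both ends of the interval. All other errors in the proof are sums of nonnegative terms, so only $c$ changes.

The theorem also locates the gap in the argument from stationarity. If $\mu$ is purely atomic, (4) gives $\bar a_M\to p$ at each atom. Then (3) shows that the vote of all brothers reaches the Bayes error, as the linear analysis of [1] suggests. In our example every fixed moment is still matched in the limit. The wrong votes concentrate on the sets $A_h$, which become too fine for any fixed test function to detect.

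## 6. Conclusion

We determined the worst asymptotic error of time domain majority votes for the one-pass perceptron over all bounded universal kernels. It is $R+\gamma_KR(1-2R)$, and it increases with the number of brothers. In particular, there is a bounded continuous universal kernel on the real line for which the voted perceptron is not consistent.

The lower bound holds along a sequence of times. It uses a specially constructed kernel, and points whose flip probabilities tend to zero. The argument does not decide what happens for a particular standard kernel, for flip probabilities bounded away from zero, or for the smooth outputs treated in [5].
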